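# Learning to Switch Among Agents with Memory: Control and Switching Costs Determine the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Balazadeh et al. (2022) showed that one can learn to switch control among agents with regret of order $\sqrt T$ if every agent follows a fixed Markovian policy. In this work, we determine how much of this guarantee survives if agents remember the whole episode or change between episodes. We first show that the known costs of control and switching act as a discount factor on sequences of agents. We then give an algorithm that exploits this discounting, and a matching lower bound in which the environment is known and the agents keep one bit of memory. For $D$ agents, $S$ states, horizon $L$ and $K\le S2^{\sqrt L-1}$ episodes, the two bounds agree up to universal constants for all control and switching costs that satisfy a mild bound. For example, if a switch costs a fraction $\lambda\le 1/2$ of the worst environment cost, the minimax regret is of order $K(S/K)^{\beta}$ with $\beta\approx\lambda/\ln(LD)$. Thus, for fixed $\lambda>0$, any fixed accuracy is reachable in polynomially many episodes. In contrast, algorithms that deploy Markovian switching policies, as that of Balazadeh et al. does, need exponentially many.

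## 1 Introduction

A system operated by several agents, such as a driver and an autopilot, must decide at each step who is in control. Balazadeh et al. (2022) formalized this problem with three costs: an unknown outcome in the environment, a known cost of control, and a known cost of switching. Over $K$ episodes of length $L$, with $S$ states, $A$ actions and $D$ agents, their algorithm UCRL2-MC has regret
$$\tilde O\big(L\sqrt{ASDT}+LS\sqrt{AT}\big),\qquad T=KL .$$
Their analysis requires fixed Markovian agents, and it uses the control and switching costs only as bounded additive terms.

People, however, tire, lose trust, and remember how often they were interrupted. We therefore ask how far the guarantee can be extended if nothing is assumed about the agents. There are three obstacles.

— *Hidden combinations.* An agent with memory may perform well only after one of the $D^L$ possible sequences of controllers, and give no earlier sign of it.

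— *Rare expensive episodes.* A switching cost limits how often a good policy switches only on average. The policy may still switch many times in rare episodes that matter.

— *The cost of exploring.* The learner pays for every switch it makes in order to gather information.

Our answer rests on one quantity. Give each sequence of controllers the *weight* $\prod_t(1-\phi_t)$, where $\phi_t$ is its avoidable control and switching cost at step $t$. Let $B(u)$ count the sequences of weight at least $u$. We prove that the minimax regret against the best Markovian switching policy is
$$\Theta(u^*K),\qquad u^*=\max\{u\in(0,1]: S\,B(u)\ge uK\}, \tag{1}$$
whenever $L\ge81$ and $K\le S2^{\sqrt L-1}$ (Theorem 3). For all $L$ and $K$, we determine the worst-case regret over policy classes of a given size up to a factor $O(\log K)$ (Corollary 4).

It follows that no bound of the form $\mathrm{poly}(S,A,D,L)\sqrt T$ survives. On the other hand, a fixed switching cost removes the exponential dependence on the horizon at any fixed accuracy (Corollary 5). To gain this benefit, the learner must itself use memory, even though its competitor does not (Theorem 6).

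Our results are statistical. The algorithm enumerates the policy class, so it is not computationally efficient, and all bounds are in expectation.

## 2 Related work

Competing with a class of policies in an arbitrary decision process takes on the order of $D^L$ episodes in the worst case (Kearns et al., 1999; Krishnamurthy et al., 2016). Jia et al. (2023), and more recently arXiv:2612.24588, refine this through properties of the policy class. The Markovian switching policies include all $D^L$ fixed sequences, so any bound that depends only on the class is exponential here. For adversarially changing dynamics, Tian et al. (2021) and Liu et al. (2022) prove exponential lower bounds. Wang et al. (2026) obtain the minimax rate against history-dependent policies, which is also exponential in $L$. These results take the worst case over all costs, whereas we find the rate as a function of their known part.

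Penalties for leaving a default policy or for changing options appear in lazy-MDPs (Jacq et al., 2022) and as deliberation costs (Harb et al., 2018), where they encourage simpler behavior. In adversarial bandits, a cost for switching *between* rounds makes learning harder (Dekel et al., 2014). Our costs arise *within* an episode and are also paid by the competitor, and they make learning easier. The resulting exponents resemble those of open-loop planning with an explicit discount factor (Bubeck and Munos, 2010).

Our proofs borrow several ideas. The algorithm builds on EXP4 (Auer et al., 2002), with linear updates (Cesa-Bianchi et al., 2007) and shifted importance weights (Kocák et al., 2014). Discarding small probabilities, and adding truncated experts, come from work on small-loss bounds (Allenberg et al., 2006; Allen-Zhu et al., 2018). The lower bounds use combination locks and the change-of-measure argument of Auer et al. (2002). To our knowledge, the weights, the reserves that the algorithm derives from them, and the constructions matching them are new.

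## 3 Switching Control Among Agents with Memory as a Discounted Problem

Let $\mathcal D$ be a team of $D\ge2$ agents, with a fixed initial agent $d_0$. States and actions range over finite sets. An episode starts in a random state $s_1$. At step $t\le L$, the learner sees the history $h_t=(s_1,d_1,a_1,\dots,s_t)$ and picks an agent $d_t$. That agent draws an action $a_t\sim p_{d_t}(\cdot\mid h_t)$, and the environment draws $s_{t+1}\sim p(\cdot\mid s_t,a_t)$. The cost of the episode is
$$C+\sum_{t=1}^L\big[c_c(d_t)+c_x(d_t,d_{t-1})\big],\qquad C=\sum_{t=1}^Lc_e(s_t,a_t).$$
The control cost $c_c\ge0$ and the switching cost $c_x\ge0$ are known, and $C$ is observed. We choose units so that $C\in[0,1]$.

The agents' policies are unknown and may depend on the whole history. Hidden internal variables are covered by conditioning on $h_t$. The policies may also be chosen anew before each episode, as a function of the earlier episodes.

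We first remove the unavoidable part of the known costs by potential shaping (Ng et al., 1999). Set $G_{L+1}=0$ and
$$G_t(d)=\min_{d'}\big[c_c(d')+c_x(d',d)+G_{t+1}(d')\big],$$
$$\phi_t(d',d)=c_c(d')+c_x(d',d)+G_{t+1}(d')-G_t(d).$$
We call $\phi_t\ge0$ the *fee*. For each $(t,d)$ we fix a minimizer $d'$, the *default choice*, whose fee is zero. The cost of an episode telescopes to $G_1(d_0)+C+\sum_t\phi_t(d_t,d_{t-1})$, and we drop the constant $G_1(d_0)$. The *default policy*, which always makes the default choice, then costs at most $1$.

**Throughout, we assume $\phi_t\le1/2$.** This holds whenever $\max c_c+2\max c_x\le1/2$, because $|G_t(d)-G_t(d')|\le\max c_x$.

A *schedule* is a sequence in $\mathcal D^L$. For a schedule or a prefix $\sigma=(d_1,\dots,d_t)$, define
$$w(\sigma)=\prod_{i=1}^t\big(1-\phi_i(d_i,d_{i-1})\big).$$
Let $B(u)$ be the number of schedules with $w\ge u$, and let $W_\epsilon$ be the total weight of the schedules with $w>\epsilon$. Note that $B(1/2)\ge2$.

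Let $\Pi$ be a finite class of deterministic switching policies that contains the default policy. Write $J_k(\pi)$ for the expected cost of $\pi$ under the agents' policies in episode $k$, and $c_k$ for the learner's cost. The regret is
$$R(K)=\max_{\pi\in\Pi}\ \mathbb E\sum_{k=1}^K\big[c_k-J_k(\pi)\big].$$
Always playing the default policy gives $R(K)\le K$.

A switching policy is *Markovian* if $d_t=\pi_t(s_t,d_{t-1})$. These are the policies of Balazadeh et al., and for this class $\ln|\Pi|=SDL\ln D$. We write $R^*(K)$ for the minimax regret against this class, over all agents and all environments with $S\ge2$ states and $A\ge3$ actions. The costs $c_c$ and $c_x$ are held fixed.

## 4 Learning to Switch in a Team of Agents with Memory

Fix $\epsilon\in(0,1)$, and let $\mathcal T$ be the tree of prefixes with weight greater than $\epsilon$. The algorithm has two ingredients.

The first confines every policy to $\mathcal T$. For $\pi\in\Pi$ and $v\in(0,1]$, the *expert* $\pi^v$ follows $\pi$ as long as the resulting prefix has weight greater than $\epsilon/v$. From the first step at which this would fail, it makes only default choices. There are finitely many distinct experts, and all stay in $\mathcal T$. For uniform $v$, this truncation raises the expected cost by at most $\epsilon$, whatever the agents do (Lemma 7).

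The second ingredient makes the regret depend on the total weight of the remaining schedules. A standard analysis of EXP4 would depend on their number, which can be larger by a factor of order $1/\epsilon$. For $\sigma\in\mathcal T$, let $W_\epsilon(\sigma)$ be the total weight of the schedules in $\mathcal T$ that extend $\sigma$, and define the *reserve*
$$Y(\sigma)=5\,\frac{W_\epsilon(\sigma)}{w(\sigma)}-4 .$$
The algorithm enters a branch only to the extent that the mass of the experts proposing it exceeds $\eta$ times its reserve. With the remaining probability, it gives up on the episode. The fees charged to the experts pay for giving up (Lemma 8).

> **Algorithm 1: EXP4 with reserves**
>
> **Input:** $\Pi$, $\epsilon$, and $\eta>0$ with $\eta Y(\emptyset)\le1/2$. Let $\mu$ be the uniform measure on pairs $(\pi,v)$.
>
> In each episode:
>
> 1. Normalize $\mu$ to total mass $1$, mark all experts active, and set $\sigma=\emptyset$.
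> 2. For $t=1,\dots,L$:
>    - (a) Set $z=\mu(\text{active})-\eta Y(\sigma)$.
>    - (b) For each $d$, multiply the mass of every active expert proposing $d$ by $1-\eta\,\phi_t(d,d_{t-1})/(z+\eta)$.
>    - (c) For each $d$ with $\sigma d\in\mathcal T$, set $z_d=\big[\mu(\text{active and proposing }d)-\eta Y(\sigma d)\big]_+$.
>    - (d) Choose $d_t=d$ with probability $r_d=z_d/\max\{z,\sum_{d'}z_{d'}\}$. With the remaining probability, *quit*: finish the episode with default choices and make no more updates.
>    - (e) Deactivate the experts that did not propose $d_t$, and append $d_t$ to $\sigma$.
> 3. If the learner has not quit, multiply the mass of every active expert by $1-\eta C/\mu(\text{active})$.

The value of $z$ at the next step is the chosen $z_d$, so $z$ is always positive. The following theorem, like the other results in the main text, is proven in Appendix A.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $n\ge\max\{1,\ln|\Pi|\}$. If $K\ge10nW_\epsilon$, run Algorithm 1 with $\eta=\sqrt{n/(10W_\epsilon K)}$, and otherwise play the default policy. Then, for all agents and environments,*
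$$R(K)\le2\epsilon K+7\sqrt{W_\epsilon\,nK}.$$

The states and actions enter this bound only through $\ln|\Pi|$, and the policies in $\Pi$ may depend on the history.

## 5 Limits of Learning to Switch in One or Multiple Teams

The same weights give a lower bound. Consider agents that remove a looming danger, at each step, with probability equal to the fee just paid. Every fee is then refunded exactly in expectation, so no schedule can be ruled out in advance. Moreover, the danger survives a schedule $\sigma$ with probability exactly $w(\sigma)$. An advantage of order $u$ can therefore be hidden behind any schedule of weight at least $u$.

**Theorem 2.** *Let $u\in(0,1/2]$, $2\le m\le B(u)$, and let $n$ be a positive integer. There is a known environment with $n+1$ states, three actions and deterministic transitions, and a class of at most $m^n+1$ Markovian switching policies, such that every learner suffers*
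$$R(K)\ge\frac1{128}\min\big\{uK,\ \sqrt{u\,m\,nK}\big\}$$
*for some agents that do not change between episodes. If $mn\ge uK$, these agents use only $(t,s_t,d_{t-1})$ and one bit of memory.*

For the Markovian class, Theorem 1 has $n=SDL\ln D$, while Theorem 2 has $n=S-1$. We close this gap with an isoperimetric inequality (Lemma 9). It shows that lowering $u$ by a constant factor multiplies $B(u)$ by enough to absorb $DL\ln D$. This gives our main result.

**Theorem 3.** *Let $L\ge81$ and $K\le S2^{\sqrt L-1}$, and define $u^*$ by Eq. 1. For all control and switching costs with fees at most $1/2$,*
$$\frac{u^*K}{256}\ \le\ R^*(K)\ \le\ 144\,u^*K .$$
*The lower bound holds with a known environment and agents with one bit of memory.*

To cover every $L$ and $K$, define
$$\Psi(n)=\sup_{u\in(0,1]}\min\big\{uK,\ \sqrt{u\,B(u)\,nK}\big\}.$$

**Corollary 4.** *For all $L$ and $K$,*
$$\tfrac1{256}\Psi(S-1)\le R^*(K)\le9\sqrt{1+\ln K}\ \Psi(SDL\ln D).$$
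*For integers $M>K\ge2$, the largest minimax regret over finite state spaces and classes of at most $M$ policies lies between*
$$\tfrac1{256}\Psi\big(\lfloor\ln M/\ln(K+1)\rfloor\big)\quad\text{and}\quad9\sqrt{1+\ln K}\ \Psi(\ln M).$$

Since $\Psi(cn)\le\sqrt c\,\Psi(n)$ for $c\ge1$, the last two bounds differ by a factor $O(\log K)$.

No choice of costs restores a polynomial $\sqrt T$ bound. A schedule with $j$ non-default choices has weight at least $2^{-j}$, so $B(2^{-j})\ge\binom Lj$. With two states and $K=\binom Lj$, Theorem 2 gives regret at least $2^{-j}K/128$. Fixing a large $j$ and letting $L\to\infty$ rules out $\mathrm{poly}(S,A,D,L)\,K^{1-\delta}$ for every fixed $\delta>0$.

**Remarks.** For $N$ teams sharing an environment, the minimax total regret in the range of Theorem 3 is $\Theta(Nu^*K)$, so sharing does not help. The rate $\Theta(u^*K)$ also holds, for $S\ge3$ and $A\ge4$, if agents use only $(t,s_t,d_{t-1})$ but the team's policies are redrawn independently in each episode. Appendix A.3 proves both claims.

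## 6 Examples

### 6.1 Equal fees

Suppose that every non-default choice has the same fee $\lambda\in(0,1/2]$. This covers a pure switching cost $c_x(d',d)=\lambda\,\mathbb I[d'\ne d]$. It also covers a pure control cost $\lambda$ for all agents but one, as in lazy-MDPs.

**Corollary 5.** *Let $\gamma=1-\lambda$, $L\ge81$ and $x=K/S\in[2,2^{\sqrt L-1}]$. Then*
$$\tfrac1{512}\,Kx^{-\beta'}\le R^*(K)\le288\,Kx^{-\beta},$$
*where*
$$\beta=\frac{\ln(1/\gamma)}{\ln(LD/\gamma)},\qquad\beta'=\frac{\ln(1/\gamma)}{\ln(LD/\gamma)-\ln(2\log_2x)} .$$

We have $\beta'=(1+o(1))\beta$ whenever $\ln x=(LD)^{o(1)}$, and in particular for polynomially many episodes. For fixed $\lambda$ and $\delta$ and large $L$, average regret $\delta$ is reached after $S(288/\delta)^{1/\beta}$ episodes. Since $1/\beta=1+\ln(LD)/\ln(1/\gamma)$, this number is polynomial in $L$ and $D$.

### 6.2 Learners that deploy Markovian switching policies

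UCRL2-MC selects a Markovian switching policy before each episode and follows it to the end. Algorithm 1 instead keeps track of the fees already paid. The next result shows that no algorithm of the first kind can attain the rate above.

**Theorem 6.** *Let $D=2$, $L\ge5$, $c_c=0$ and $c_x(d',d)=\lambda\,\mathbb I[d'\ne d]$ with $\lambda\in[0,1/2]$. There is a known environment with four states and four actions with the following property. Every learner that deploys a Markovian switching policy in each episode, possibly chosen at random, suffers*
$$R(K)\ge\tfrac1{32}\min\big\{K,\ 2^{\lfloor L/5\rfloor-1}\big\}$$
*against the best Markovian switching policy, for some agents that do not change between episodes.*

Thus, for fixed $\lambda>0$, average regret below $1/32$ takes $2^{\Omega(L)}$ episodes for such learners and $\mathrm{poly}(L)$ episodes for Algorithm 1.

## 7 Conclusions and Future Work

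For arbitrary agents, the control and switching costs determine how fast one can learn to switch. We have found this rate up to constants for a wide range of $K$, and shown that attaining it requires a learner with memory.

Several questions remain. For the full Markovian class and $K>S2^{\sqrt L-1}$, our bounds differ by a factor $O(\sqrt{DL\ln D\ln K})$. We have not treated fees above $1/2$ or fees that depend on the state. It would also be useful to attain the rate efficiently given an optimization oracle for $\Pi$.

## A Proofs

### A.1 Proof of Theorem 1

If $K<10nW_\epsilon$, the default policy gives $R(K)\le K\le\sqrt{10W_\epsilon nK}$. Otherwise, $\eta Y(\emptyset)\le5\eta W_\epsilon\le1/2$, so the algorithm is well defined. Put $z_0=1-\eta Y(\emptyset)$, and let $z_t$ be the value $z_{d_t}$ chosen at step $t$. A full schedule has $Y=1$, so in line 3 we have $\mu(\text{active})=z_L+\eta$.

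Let $\Lambda_k$ be the total mass removed in episode $k$ by lines 2(b) and 3. Let $\exp(-X_k(e))$ be the product of the factors that these lines apply to expert $e$. In the first two parts below, expectations are conditional on the earlier episodes and on the agents' policies in episode $k$.

— *The removed mass pays for the learner's cost.* After quitting, the learner pays no fees, and $C\le1$. Hence
$$c_k\le(\text{fees paid before quitting})+\mathbb I[\text{quit}]+C\,\mathbb I[\text{no quit}].$$
By Lemma 8, at each step reached before quitting, the expected fee plus the probability of quitting is at most $1/\eta$ times the mass removed at that step. Line 3 removes exactly $\eta C$. Therefore
$$\mathbb E[c_k]\le\mathbb E[\Lambda_k]/\eta. \tag{2}$$

— *No expert is overcharged.* Fix an expert $e$. Let $E_t$ be the event that the learner has not quit in steps $1,\dots,t$ and that $e$ is still active after step $t$. For $y\in[0,1]$ and $z>0$,
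$$-\ln\Big(1-\frac{\eta y}{z+\eta}\Big)\le\frac{\eta y}{z+\eta-\eta y}\le\frac{\eta y}{z}.$$
It follows that
$$X_k(e)\le\eta\sum_{t=1}^L\mathbb I[E_{t-1}]\frac{\phi_t(e(h_t),d_{t-1})}{z_{t-1}}+\eta\,\mathbb I[E_L]\frac{C}{z_L}.$$
Until the learner quits, its internal quantities are functions of the history, and $r_{d_i}\le z_i/z_{i-1}$. Let $\Pr^e$ be the law of an episode controlled by $e$. For every history $h_{t+1}$ that can occur together with $E_t$,
$$\Pr(E_t,h_{t+1})=\Pr\nolimits^e(h_{t+1})\prod_{i\le t}r_{d_i}\le\Pr\nolimits^e(h_{t+1})\,\frac{z_t}{z_0}.$$
The denominators cancel, and we obtain
$$\mathbb E[X_k(e)]\le\eta\,J_k(e)/z_0. \tag{3}$$

— *Combining the episodes.* Let $\pi$ minimize $\mathbb E\sum_kJ_k(\pi)$ over $\Pi$, and let $J^*$ be the minimum. Since $\Pi$ contains the default policy, $J^*\le K$. Apply all the update factors to the initial measure without normalizing. The final total mass is $\prod_k(1-\Lambda_k)$. By Jensen's inequality,
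$$e^{-\sum_k\Lambda_k}\ge\prod_k(1-\Lambda_k)\ge\frac1{|\Pi|}\int_0^1e^{-\sum_kX_k(\pi^v)}\,dv\ge\frac1{|\Pi|}\exp\Big(-\int_0^1\sum_kX_k(\pi^v)\,dv\Big).$$
Take logarithms and expectations. Eqs. 2 and 3 and Lemma 7 give
$$\mathbb E\sum_kc_k\le\frac n\eta+\frac{J^*+\epsilon K}{z_0}.$$
Finally, $1/z_0\le1+10\eta W_\epsilon\le2$. Hence
$$R(K)\le\frac n\eta+10\eta W_\epsilon K+2\epsilon K=2\sqrt{10W_\epsilon nK}+2\epsilon K.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We may assume $n\le K$. Otherwise we use only $K$ initial states, which changes neither the claimed bound nor the validity of $mn\ge uK$.

— *The environment.* The states are $1,\dots,n$ and an absorbing state $\bot$ with no environment cost. The initial state is uniform on $\{1,\dots,n\}$. Outside $\bot$, action `stay` keeps the state, `resolve` leads to $\bot$, and `fail` leads to $\bot$ at cost $1$. No other action has a cost.

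— *The agents.* Fix a set $\mathcal G$ of $m$ schedules of weight at least $u$, and put
$$\theta=\frac u{32},\qquad\Delta=\frac1{32}\min\Big\{u,\sqrt{\frac{umn}K}\Big\}\le\theta .$$
For each initial state $x$, draw a secret $\sigma^x\in\mathcal G$ uniformly and independently. Let $\theta_x(\sigma)$ equal $\theta$ at $\sigma^x$, equal $\theta-\Delta$ elsewhere in $\mathcal G$, and equal $0$ outside $\mathcal G$.

In state $x$ at step $t$, the agent in control plays `resolve` with probability $\phi_t(d_t,d_{t-1})$. Otherwise, it plays `stay` if $t<L$. If $t=L$ and it does not resolve, it plays `stay` with probability $\theta_x(\sigma)/w(\sigma)\le1/32$ and `fail` with the remaining probability, where $\sigma=(d_1,\dots,d_L)$. In $\bot$, agents play `stay`.

If $mn\ge uK$, then $\Delta=\theta$. In that case the agents need to remember only whether the schedule so far agrees with $\sigma^x$.

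— *The cost of an episode.* We bound the regret averaged over the secrets, so we may assume that the learner is deterministic. Given the past episodes and $s_1=x$, only one history $h_t$ is possible for each $t\le L$ as long as nobody resolves. The learner's choices along it form its *intended schedule* $\sigma$.

Let $w_t$ and $\phi_t$ be the prefix weights and fees of $\sigma$. Step $t$ starts in state $x$ with probability $w_{t-1}$, and $w_{t-1}\phi_t=w_{t-1}-w_t$. The expected cost is therefore at least
$$\sum_{t=1}^Lw_{t-1}\phi_t+w_L\Big(1-\frac{\theta_x(\sigma)}{w_L}\Big)=1-\theta_x(\sigma),$$
with equality if default choices are made in $\bot$.

Let $\Pi$ contain the default policy and the $m^n$ Markovian policies that follow a schedule from $\mathcal G$ in each state $x$ and make default choices in $\bot$. One of them costs $1-\theta$. So the regret is at least $\Delta$ times the expected number of episodes whose intended schedule is not the secret.

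— *The secret is hard to find.* Fix $x$. Condition on the other secrets and on the sequence of initial states, and let $K_x$ be the number of episodes that start in $x$. Let $N_\sigma$ count those with intended schedule $\sigma$. Write $P_\sigma$ for the law of the observations when $\sigma^x=\sigma$, and $P_0$ for the law when $\theta_x=\theta-\Delta$ on all of $\mathcal G$.

The two models differ only in the last random choice of an episode counted by $N_\sigma$. That choice is reached with probability $w=w(\sigma)$. The chain rule and the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}(P_0\|P_\sigma)=\mathbb E_0[N_\sigma]\,w\ \mathrm{kl}\Big(\frac{\theta-\Delta}w,\frac\theta w\Big)\le\frac{2\Delta^2}\theta\,\mathbb E_0[N_\sigma].$$
By Pinsker's inequality, concavity of the square root, and $\sum_\sigma N_\sigma\le K_x$,
$$\frac1m\sum_{\sigma\in\mathcal G}\mathbb E_\sigma[N_\sigma]\le\frac{K_x}m+\frac{\Delta K_x^{3/2}}{\sqrt{m\theta}} .$$
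The variable $K_x$ is binomial with mean $K/n\ge1$, so
$$\mathbb E K_x^{3/2}\le\big(\mathbb EK_x\cdot\mathbb EK_x^2\big)^{1/2}\le\sqrt2\,(K/n)^{3/2}.$$
Summing over $x$, the expected number of episodes in which the secret is intended is at most
$$K\Big(\frac12+\Delta\sqrt{\frac{2K}{mn\theta}}\Big)\le\frac{3K}4 .$$
The average regret is thus at least $\Delta K/4$, and some choice of secrets attains it. $\blacksquare$

### A.3 Proof of Theorem 3 and the Remarks

The maximum defining $u^*$ exists, because $B\ge1$ is nonincreasing and left-continuous on $(0,1]$.

— *Lower bound.* Apply Theorem 2 with $u=u^*/2$, $m=B(u)\ge\max\{2,B(u^*)\}$ and $n=S-1\ge S/2$. Then $mn\ge SB(u^*)/2\ge uK$. The regret is therefore at least $uK/128$, and one bit of memory suffices.

— *Upper bound.* If $u^*\ge1/16$, the default policy suffices. Otherwise, let $\epsilon=16u^*$, and let $\mathcal A_i$ be the set of schedules with $w>4^iu^*$. Since $B(u)<uK/S$ for all $u\in(u^*,1]$,
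$$|\mathcal A_0|\le u^*K/S\le2^{\sqrt L-1}.$$
Changing one entry of a schedule changes at most two factors of its weight, and each factor lies in $[1/2,1]$. Thus $\mathcal A_i$ contains every schedule within Hamming distance $1$ of $\mathcal A_{i+1}$. Lemma 9, with $r\le\sqrt L-1$, gives
$$|\mathcal A_i|\ge\Gamma|\mathcal A_{i+1}|,\qquad\Gamma=(D-1)(\sqrt L-1)\ge8 .$$
Consequently,
$$W_\epsilon\le\sum_{i\ge2}4^{i+1}u^*|\mathcal A_i|\le4u^*|\mathcal A_0|\sum_{i\ge2}\Big(\frac4\Gamma\Big)^i\le\frac{128\,(u^*)^2K}{S\Gamma^2}.$$
We have $D\ln D\le1.4(D-1)^2$ and $L\le\frac{81}{64}(\sqrt L-1)^2$. Hence $n=SDL\ln D\le2S\Gamma^2$, and so $W_\epsilon n\le\epsilon^2K$. Theorem 1 gives $R(K)\le9\epsilon K=144u^*K$.

— *Multiple teams.* For the upper bound, run one copy of the algorithm per team. For the lower bound, draw the secrets independently across teams. From the viewpoint of one team, the other teams can be simulated with independent randomness. The average-case bound of Appendix A.2 therefore applies to each team, and we sum over teams.

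— *Changing agents.* Theorem 1 already allows the agents to change. For the lower bound, we store the memory bit in the state under a random mask, in the spirit of Tian et al. (2021) and Liu et al. (2022).

Take $n=\lfloor(S-1)/2\rfloor\ge S/4$, $u=u^*/4$ and $m=B(u)$, so that $mn\ge uK$. Replace each state $x$ by two states $(x,b)$ with $b\in\{0,1\}$, starting from $b=1$. Replace `stay` by two actions that set the next value of $b$; at step $L$ and in $\bot$, agents use a fixed one of the two. Before each episode, draw independent fair bits $\xi_2,\dots,\xi_L$, shared by the agents, and put $\xi_1=0$. At step $t$, the agent reads the memory bit as $b\oplus\xi_t$ and updates it to some $y$. If it stays and $t<L$, it writes $y\oplus\xi_{t+1}$.

Given the masks, the agents use only $(t,s_t,d_{t-1})$. The learner's additional observations are independent fair bits, which it could have generated itself. The competitor ignores $b$. Theorem 2 therefore gives regret at least $u^*K/512$. $\blacksquare$

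### A.4 Proof of Corollary 4

— *Upper bounds.* Let $n\ge\max\{1,\ln|\Pi|\}$ and $\Psi=\Psi(n)$. If $\Psi\ge K$, play the default policy. Otherwise, set $\epsilon=\Psi/K$, and let $w_{(i)}$ be the $i$-th largest weight of a schedule.

Suppose $w_{(i)}>\epsilon$. Then $w_{(i)}K>\Psi$ and $B(w_{(i)})\ge i$, so the definition of $\Psi$ forces $i\,w_{(i)}\,nK\le\Psi^2$. In particular, $i\le\Psi/n\le K$. Summing over such $i$ gives $W_\epsilon\le(1+\ln K)\Psi^2/(nK)$, and Theorem 1 yields $R(K)\le9\sqrt{1+\ln K}\,\Psi$.

— *Lower bounds.* For $u\in(0,1]$, Theorem 2 with parameter $u/2$ and $m=B(u/2)$ gives regret at least $\frac1{256}\min\{uK,\sqrt{uB(u)nK}\}$. Taking $n=S-1$ proves the first claim.

For the second claim, take $n=\lfloor\ln M/\ln(K+1)\rfloor$ and replace $m$ by $\min\{m,K\}$. This leaves the bound of Theorem 2 unchanged, and the class has at most $K^n+1\le M$ policies. $\blacksquare$

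### A.5 Proof of Corollary 5

Here $B(\gamma^j)=\sum_{i\le j}\binom Li(D-1)^i$. Let $j$ be the smallest nonnegative integer with $B(\gamma^j)\ge\gamma^jx$. Then $1\le j\le L$ and $\gamma^j\le u^*<\gamma^{j-1}$.

Since $B(\gamma^j)\le(1+L(D-1))^j\le(LD)^j$, we have $j\ge\ln x/\ln(LD/\gamma)$. Hence $u^*\le2x^{-\beta}$.

Now put $i=j-1$, so that $2^i\le B(\gamma^i)<\gamma^ix$. In particular, $i\le\log_2x$. If $i\ge1$, then
$$\gamma^ix>\Big(\frac{L(D-1)}i\Big)^i\ge\Big(\frac{LD}{2\log_2x}\Big)^i .$$
This gives $\gamma^i\ge x^{-\beta'}$, which also holds for $i=0$. Hence $u^*\ge x^{-\beta'}/2$, and Theorem 3 completes the proof. $\blacksquare$

### A.6 Proof of Theorem 6

The idea is that a Markovian policy cannot distinguish a short alert, where switching is essential, from an endless one, where it is wasteful. Its only escape from the endless alert is to open a combination lock.

— *The environment.* Call the agents $\mathbb M$ and $\mathbb H$, with $d_0=\mathbb M$. Let $\ell=\lfloor L/5\rfloor$ and $\alpha=1/(8+16\lambda\ell)$. The states are `lock`, `idle`, `alert` and $\bot$. The actions are those of Appendix A.2, together with a cost-free action `raise` that leads to `alert` from any state other than $\bot$. An episode starts in `lock` with probability $\alpha$ and in `idle` otherwise. For $i=1,\dots,2\ell$, *block $i$* consists of steps $\ell+2i-1$ and $\ell+2i$.

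— *The agents.* They share a secret $\sigma\in\mathcal D^\ell$, and they play `stay` unless stated otherwise.

In an episode that starts in `lock`, the agent at step $\ell$ resolves if $(d_1,\dots,d_\ell)=\sigma$ and raises otherwise. In the latter case, the agent at step $5\ell$ fails.

In an episode that starts in `idle`, the agents draw a common uniform block index $I$ and act as follows.

- In `idle`, the agent fails if control has just been switched. Otherwise, it raises if the current step is the last one before block $I$.
- In `alert`, the agent fails unless control has just been switched. After a switch, it resolves with probability $1/2$ at the first step of the block, and with probability $1$ at the second.

— *The cost of a Markovian policy.* Say that $\pi$ *serves* block $i$ if
$$\pi_{\ell+2i-1}(\texttt{alert},\mathbb M)=\mathbb H\quad\text{and}\quad\pi_{\ell+2i}(\texttt{alert},\mathbb H)=\mathbb M .$$
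Consider an `idle` episode with $I=i$. If $\pi$ switches in `idle` or misses the first switch of the block, it pays at least $1$. If it makes the first switch but not the second, it pays at least $\lambda+1/2$ in expectation. Otherwise it pays at least $3\lambda/2$ in expectation. Since $\lambda\le1/2$, its expected cost is at least
$$\tfrac32\lambda+\tfrac14\,\mathbb I[\text{block }i\text{ is not served}].$$

The *code* of $\pi$ is the sequence of its first $\ell$ choices in a `lock` episode. Suppose the code is wrong. A `lock` episode then spends all blocks in `alert` and ends in failure. It also contains a switch in every served block, whichever agent enters that block in control. Since $\alpha\lambda\le1/(16\ell)\le(1-\alpha)/(8\ell)$,
$$J(\pi)\ge\tfrac32(1-\alpha)\lambda+\alpha+2\ell\min\Big\{\frac{1-\alpha}{8\ell},\ \alpha\lambda\Big\}=\tfrac32(1-\alpha)\lambda+\tfrac18 .$$
Now take the policy that has code $\sigma$, always switches in `alert`, and never switches in `idle` or $\bot$. Its cost is at most
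$$\tfrac32(1-\alpha)\lambda+\alpha\lambda\ell\le\tfrac32(1-\alpha)\lambda+\tfrac1{16}.$$
So every policy with a wrong code is suboptimal by at least $1/16$.

— *The code is hard to find.* Draw $\sigma$ uniformly. Couple the run with one in which the lock never opens. The two runs agree until the learner first deploys a policy with code $\sigma$. In its first $K'=\min\{K,2^{\ell-1}\}$ episodes, the second run tries at most half of the codes, independently of $\sigma$.

With probability at least $1/2$, all of the first $K'$ deployed policies therefore have wrong codes. Every deployed policy is Markovian, so none has negative suboptimality. The average regret is thus at least $K'/32$. $\blacksquare$

## B Useful lemmas

**Lemma 7.** *For every switching policy $\pi$ and every episode $k$, we have $\int_0^1J_k(\pi^v)\,dv\le J_k(\pi)+\epsilon$.*

*Proof.* Couple $\pi^v$ with $\pi$ until $\pi^v$ stops following it. Fix a trajectory of $\pi$, with fees $\phi_t$, prefix weights $w_t$ and environment cost $C$. Put $y_t=\min\{1,\epsilon/w_t\}$, so that $y_0=\epsilon$.

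For uniform $v$, the expert still follows $\pi$ at step $t$ with probability $1-y_t$. Once it stops, it pays no more fees, and its total environment cost is at most $1$. Its average cost is therefore at most
$$\sum_t(1-y_t)\phi_t+C+y_L .$$
Now $y_t(1-\phi_t)=\min\{1-\phi_t,\ \epsilon/w_{t-1}\}\le y_{t-1}$. Summing $y_t-y_{t-1}\le y_t\phi_t$ over $t$ gives $y_L\le\epsilon+\sum_ty_t\phi_t$. The average cost is thus at most $\sum_t\phi_t+C+\epsilon$. $\blacksquare$

**Lemma 8.** *Consider one pass through lines 2(a)–(d) at a prefix $\sigma$, with $z>0$. Write $\phi_d$ for the fee of choice $d$, and $\eta g$ for the mass removed in line 2(b). Then*
$$\Big(1-\sum_dr_d\Big)+\sum_dr_d\phi_d\le g .$$

*Proof.* All sums run over $d$ with $\sigma d\in\mathcal T$. These include the default choice and every proposal of an active expert. Every prefix in $\mathcal T$ has a default completion of the same weight, so $Y\ge1$. Moreover, the definition of $Y$ gives
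$$a:=Y(\sigma)-\sum_d(1-\phi_d)Y(\sigma d)=4\Big(\sum_d(1-\phi_d)-1\Big).$$
If $\sigma$ has only its default child in $\mathcal T$, then $a=g=0$. Otherwise $a\ge2$, because fees are at most $1/2$.

Let $q_d$ and $q'_d\le q_d$ be the active masses proposing $d$ before and after line 2(b). Then
$$\sum_dq_d\phi_d=(z+\eta)g,\qquad\sum_dq'_d=z+\eta Y(\sigma)-\eta g .$$

*Case 1: $\sum_dz_d\ge z$.* Here $\sum_dr_d=1$. If $z_d>0$, then
$$r_d(z+\eta)\le z_d+\eta\le z_d+\eta Y(\sigma d)=q'_d\le q_d .$$
Hence $\sum_dr_d\phi_d\le\sum_dq_d\phi_d/(z+\eta)=g$.

*Case 2: $\sum_dz_d<z$.* The left-hand side of the claim equals $1-\sum_dz_d(1-\phi_d)/z$. This is at most $1$, so we may assume $g<1$. Then $a\ge2g$, and
$$\begin{aligned}\sum_dz_d(1-\phi_d)&\ge\sum_d\big(q'_d-\eta Y(\sigma d)\big)(1-\phi_d)\\&\ge\big(z+\eta Y(\sigma)-\eta g\big)-(z+\eta)g-\eta\big(Y(\sigma)-a\big)\\&=z(1-g)+\eta(a-2g)\ \ge\ z(1-g).\qquad\blacksquare\end{aligned}$$

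The last lemma is a weak vertex-isoperimetric inequality in the spirit of Harper (1966). We include the standard proof by compression (see Bollobás and Leader, 1991).

**Lemma 9.** *Let $\mathcal A\subseteq\mathcal D^L$ be nonempty, and let $r=\lfloor\log_2|\mathcal A|\rfloor$. The set $\mathcal N$ of points within Hamming distance $1$ of $\mathcal A$ satisfies*
$$|\mathcal N|\ge\frac{(D-1)(L-r)}{r+1}\,|\mathcal A| .$$

*Proof.* Identify $\mathcal D$ with $\{0,\dots,D-1\}$ and fix a coordinate. On every line in that direction, replace the points of $\mathcal A$ by an initial segment of the same size.

This does not increase $|\mathcal N|$. A line that meets $\mathcal A$ lies entirely in $\mathcal N$, both before and after the change. On any other line, $\mathcal N$ is the union of the projections of $\mathcal A$ from the adjacent parallel lines. That union is at least as large as the largest projection, with equality after the change.

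Each nontrivial change lowers the sum of all coordinates over $\mathcal A$. After finitely many changes, $\mathcal A$ is therefore closed under lowering coordinates. A point of $\mathcal A$ with $j$ nonzero coordinates then forces $|\mathcal A|\ge2^j$, so $j\le r$.

Each point of $\mathcal A$ now yields at least $(D-1)(L-r)$ points of $\mathcal N$ by making one zero coordinate nonzero. Each resulting point has at most $r+1$ nonzero coordinates, so it arises at most $r+1$ times. $\blacksquare$
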